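# When Is a Counter the Best Finite Memory? Optimal Synapses for COPY at a Random Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with finitely many internal states must overwrite old inputs in order to store new ones. Lahiri and Ganguli (2013) showed that, for the total area under the memory curve, no architecture beats the serial synapses, which step up and down along a line. The area corresponds to an infinite timescale, and this leaves a question: *is the best synapse still serial when memories are needed on a finite timescale?* We answer it for $M$ states and a large timescale $\tau$. First, using the identity between linear attention with forgetting and a state space recurrence, we reduce the optimization over all synapses to an exact problem about one real random variable. We then prove that for $M\le c\sqrt{\tau\ln\tau}$, every optimal synapse is exactly serial. In fact, it is a Metropolis walk on a path, with the input as its proposal. For $M\ge C\sqrt{\tau\ln\tau}$, by contrast, no serial synapse is optimal, nor is any synapse obeying detailed balance. We also determine the sharp height of the frontier, which is $(1+o(1))/\sqrt{\pi\tau}$ once $M\gg\sqrt\tau$.

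## 1 Introduction

A learner that stores an endless stream in bounded weights has to forget. In the standard theory of this effect, each weight is the visible part of a finite Markov chain driven by potentiating and depressing inputs (Amit and Fusi, 1994; Fusi et al., 2005; Fusi and Abbott, 2007). The transition graph of the chain is the architecture of the memory, and many architectures have been proposed.

Lahiri and Ganguli (2013) asked what is achievable over *all* architectures with $M$ states. They proved that the area under the memory curve is at most $M-1$ in normalized units, and that serial chains approach this value. The area, however, weights all ages equally, and the chains that approach the bound learn arbitrarily slowly. A finite timescale $\tau$ is modeled by averaging the curve over an exponentially distributed age with mean $\tau$. Later numerical work by the same authors suggested that serial models are also optimal for this average (Lahiri and Ganguli, 2016). We know of no proof or disproof. Bounds on the order of magnitude cannot decide the matter, since very different architectures have nearly the same performance.

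Our starting point comes from sequence modeling. Ren et al. (2024) unroll the state space module (SSM) of Mamba into linear attention, in which each past token carries a cumulative forgetting coefficient. They use this form to study COPY, the retrieval of one past token. We read the same identity in the opposite direction. An exponential average of COPY tasks is linear attention with a constant forgetting coefficient, so it rolls up into a single scalar SSM. The best synapse is therefore the best $M$-state imitation of one SSM channel.

Our contributions are as follows:

- We give an exact one-dimensional description of the averaged memory frontier, for all $M$ and $\tau$ (Section 3.1).
- We prove that every optimal synapse is a serial Metropolis walk when $M\le c\sqrt{\tau\ln\tau}$ (Section 3.2).
- We find the sharp height of the frontier, and prove that every optimal synapse violates detailed balance when $M\ge C\sqrt{\tau\ln\tau}$. This locates the threshold for serial optimality up to a constant factor (Section 4).

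## 2 Preliminaries

**Synapse:** A synapse with $M$ states consists of two stochastic matrices $P^+,P^-$ and weights $w\in\{\pm1\}^M$. We assume that $P=(P^++P^-)/2$ is irreducible and write $\omega$ for its stationary law. The inputs $X_t$ are independent uniform signs, and the state $S_t$ is drawn from $P^{X_t}(S_{t-1},\cdot)$. The process is stationary and indexed by $t\in\mathbb Z$.

**Memory curve:** The correlation achieved on COPY at lag $\ell$ is
$$m_\ell=\mathbb E[X_{-\ell}\,w(S_0)]=\tfrac12\,\omega(P^+-P^-)P^\ell w .$$
For a timescale $\tau>0$, put $\gamma=\tau/(1+\tau)$ and
$$\mathrm{Mem}_\tau=(1-\gamma)\sum_{\ell\ge0}\gamma^\ell m_\ell. \tag{1}$$
Lahiri and Ganguli (2013) consider $N$ synapses with Poisson input times. For balanced inputs at unit rate, their curve is $\mathrm{SNR}(t)=\sqrt N\sum_\ell e^{-t}t^\ell m_\ell/\ell!$. Its average $\tau^{-1}\int_0^\infty e^{-t/\tau}\mathrm{SNR}(t)\,dt$ equals $\sqrt N\,\mathrm{Mem}_\tau$, so the two settings agree.

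**Frontier:** Let $F(M,\tau)$ be the supremum of $\mathrm{Mem}_\tau$ over synapses with at most $M$ states. Such a synapse is *optimal* if it attains the supremum.

**Serial and reversible synapses:** A synapse is *serial* if its states can be numbered so that input $x\in\{\pm1\}$ either leaves state $a$ unchanged or moves it to $a+x$. It is *reversible*, or obeys detailed balance, if $\omega_aP_{ab}=\omega_bP_{ba}$ for all $a,b$. Every serial synapse is reversible.

**Convex order:** We write $A\preceq B$ if $\mathbb Ef(A)\le\mathbb Ef(B)$ for every convex $f$.

## 3 Is the Best Synapse Always Serial?

We first remove the transition matrices from the optimization, and then identify its solutions.

### 3.1 Viewing averaged COPY as one SSM channel

Let $Y_t=\sum_{\ell\ge0}\gamma^\ell X_{t-\ell}$. This is linear attention with cumulative forgetting coefficients $\gamma^\ell$, and
$$Y_t=\gamma Y_{t-1}+X_t,\qquad \mathrm{Mem}_\tau=(1-\gamma)\,\mathbb E[Y_0\,w(S_0)]. \tag{2}$$
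Each state of the synapse thus carries an estimate $Z_t=\mathbb E[Y_t\mid S_t]$ of the SSM. An update forms $\gamma Z_{t-1}+X_t$ and compresses it back to $M$ values. Compression by conditional expectation is exactly what the convex order describes.

**Theorem 1 (Exact reduction).** *For all $M\ge1$ and $\tau>0$, an optimal synapse exists, and*
$$F(M,\tau)=(1-\gamma)\max\big\{\mathbb E|Z| : Z\text{ takes at most }M\text{ values},\ Z\preceq\gamma Z+X\big\},$$
*where $X$ is a uniform sign independent of $Z$.*

Appendix A.1 contains the proof. Theorem 1 places the states on a line, but it still allows a transition to jump over many of them.

### 3.2 Optimality of serial synapses

**Definition 1 (Metropolis synapse).** Let $\omega$ be a positive probability vector on $\{1,\dots,M\}$. On input $x$, the Metropolis synapse moves from $a$ to $a+x$ with probability $\min\{1,\omega_{a+x}/\omega_a\}$, where $\omega_0=\omega_{M+1}=0$, and otherwise stays. Its weights are $-1$ below some threshold and $+1$ above it.

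**Theorem 2 (Optimal synapses are serial).** *There are absolute constants $c_0,\tau_0>0$ such that the following holds. If $\tau\ge\tau_0$ and $2\le M\le c_0\sqrt{\tau\ln\tau}$, then every optimal synapse has exactly $M$ states and is a Metropolis synapse after renumbering. The same conclusion holds whenever $M\ge2$ and $\tau\ge10^4M^2$.*

The proof occupies Appendices A.2 and A.3. The conclusion is exact: every transition that skips a state has probability zero. The search over two arbitrary stochastic matrices therefore reduces to the choice of one probability vector.

The intuition is that a skip is useful only if the estimates attached to neighboring states are closer together than one input step. We show that such crowding wastes states. Either a state can be moved to a sparser region, or a long block of states can be respaced with a strict gain. Both comparisons need one additional state to have appreciable value, which is true as long as $M\le c_0\sqrt{\tau\ln\tau}$.

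## 4 Synapses with Many States

The channel $Y_t$ is approximately Gaussian with variance $\tau/2$. A line with many more than $\sqrt\tau$ states covers almost all of its range, so the frontier saturates.

**Theorem 3 (Height of the frontier).** *For all $M$ and $\tau$,*
$$F(M,\tau)\le\frac{1+1/(3\tau)}{\sqrt{\pi\tau}}.$$
*For an absolute constant $C$, all sufficiently large $\tau$ and all $M$,*
$$F(M,\tau)\ge\frac{1-C\tau^{-1/2}-Ce^{-M^2/(5\tau)}}{\sqrt{\pi\tau}}.$$

The proof is in Appendix A.4. The constant $1/\sqrt\pi\approx0.564$ exceeds the value $0.542$ of the best ordinary saturating counter (Remark 1). Rejected moves in Definition 1 therefore matter at leading order.

Once the tails of $Y_t$ are covered, further states are better spent on finer resolution. Reversible synapses cannot take full advantage of it.

**Theorem 4 (Optimal synapses with many states are irreversible).** *There are absolute constants $c_1,C_1>0$ such that, for all sufficiently large $\tau$:*

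1. *every reversible synapse, of any size, has $\mathrm{Mem}_\tau\le 1/\sqrt{\pi\tau}-c_1/\tau$;*
2. *if $M\ge C_1\sqrt{\tau\ln\tau}$, then $F(M,\tau)\ge1/\sqrt{\pi\tau}-c_1/(2\tau)$.*

*In particular, no serial synapse is optimal when $M\ge C_1\sqrt{\tau\ln\tau}$.*

The proof is in Appendix A.5. Together, Theorems 2 and 4 show that exact serial optimality ends at $M\asymp\sqrt{\tau\ln\tau}$.

It survives approximately beyond that point. Applying Theorems 2 and 3 with $\lfloor c_0\sqrt{\tau\ln\tau}\rfloor$ states shows that, for every $M$ and large $\tau$, some serial synapse attains $(1-\tau^{-c})F(M,\tau)$, where $c>0$ is absolute.

## 5 Related work

**Complex synapses:** Fusi et al. (2005), Fusi and Abbott (2007) and Benna and Fusi (2016) analyze particular architectures; Fusi (2017) gives a review. The closest work is that of Lahiri and Ganguli (2013, 2016), from which we take the model and the question. Their area theorem orders the states by first passage times and concerns $\tau\to\infty$ with $M$ fixed. Theorems 2 and 4 concern exact optimizers at finite $\tau$, with $M$ allowed to grow.

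**Inference with finite memory:** Hellman and Cover (1970) showed that counters with sticky ends are asymptotically optimal for testing a fixed hypothesis. Wilson (2014) studied that problem with a geometric horizon, representing states by posterior beliefs and obtaining stepwise structure for long horizons. Our estimates $Z_t$ play a similar role. Berg et al. (2024) survey the area, and Braverman et al. (2021) treat machines whose rules may change over time.

**SSMs and COPY:** The linear attention form of Mamba is due to Han et al. (2024) and Dao and Gu (2024). Ren et al. (2024) use it to ask when an SSM can perform COPY. We use it to turn a family of COPY tasks into one SSM that a finite machine must track.

**Tools:** We use the martingale characterization of convex order (Strassen, 1965) and its standard descriptions through quantiles and tail integrals (Shaked and Shanthikumar, 2007, Section 3.A). The operator (4) below is a discounted relative of the recursion of Mertens and Zamir (1977) for the maximal variation of a martingale. Our auxiliary chain is in the spirit of Siegmund (1976). The upper bounds in Theorems 3 and 4 use a Stein equation and an exchangeable pair (Stein, 1986).

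## 6 Limitations

The constants $c_0$ and $C_1$ are far apart, and we do not decide serial optimality between them. Theorem 2 identifies the optimal architecture but gives no closed form for its stationary law. All results assume balanced independent inputs, binary weights and exponential averaging over ages. The last assumption is what makes (2) one-dimensional. Other age distributions lead to larger SSMs, for which our structural argument does not apply.

## A Appendix

We write $\bar p=\min\{p,1-p\}$ and $\Lambda(y)=(1-|y|)_+$. Note that $(1-\gamma)/\gamma=1/\tau$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A.1 Proof of Theorem 1

Take a synapse and let $Z_t=\mathbb E[Y_t\mid S_t]$. By (2), $\mathrm{Mem}_\tau\le(1-\gamma)\mathbb E|Z_0|$. Equality holds exactly when $w(S_0)=\operatorname{sgn}Z_0$ on $\{Z_0\ne0\}$. Given $S_0$, the variable $Y_0$ is independent of $(X_1,S_1)$. Hence
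$$Z_1=\mathbb E[\gamma Z_0+X_1\mid S_1]. \tag{3}$$
Jensen's inequality and stationarity give $Z_0\preceq\gamma Z_0+X_1$.

Conversely, suppose that $Z\preceq\gamma Z+X$. Strassen's theorem says that whenever $A\preceq B$, there is a coupling with $\mathbb E[B\mid A]=A$. So we can adjoin a variable $Z'$ with the law $\omega$ of $Z$ such that $\mathbb E[\gamma Z+X\mid Z']=Z'$. Use the values of $Z$ as states and their signs as weights, with either weight at $0$. Put
$$P^x(z,z')=\Pr(Z'=z'\mid Z=z,X=x).$$
Then $\omega$ is stationary. The row vectors $(\omega_z z)_z$ and $(\mathbb E[Y_0;S_0=z])_z$ both solve
$$u=\gamma uP+\tfrac12\omega(P^+-P^-),$$
which has a unique solution. Thus $\mathrm{Mem}_\tau=(1-\gamma)\mathbb E|Z|$. If $P$ is reducible, the states split into closed classes and $\mathrm{Mem}_\tau$ is an average over these classes, so one class does at least as well.

Finally, the constraint forces $|Z|\le1/(1-\gamma)$ and is closed under weak limits. The maximum is therefore attained. ∎

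### A.2 Lemmas for Theorem 2

**Profiles.** Any $Z$ with $Z\preceq\gamma Z+X$ is centered. For centered $Z$, define its *profile*
$$G(p)=\max\{-\mathbb E[Z\chi]:0\le\chi\le1,\ \mathbb E\chi=p\}.$$
Suppose that $Z$ takes values $z_1<\dots<z_{n+1}$ with probabilities $\omega_1,\dots,\omega_{n+1}$, and put $p_a=\omega_1+\dots+\omega_a$. Then $G$ is concave, vanishes at $0$ and $1$, and has slope $-z_a$ on the cell $(p_{a-1},p_a)$. Its maximum is $\mathbb E|Z|/2$. For centered variables, convex order is equivalent to pointwise order of profiles.

Writing $\mathbb E[\chi\mid X=\mp1]=p\pm d$ shows that the profile of $\gamma Z+X$ is
$$(\mathcal TG)(p)=\max_{0\le d\le\bar p}\Big\{d+\frac\gamma2\big(G(p+d)+G(p-d)\big)\Big\}. \tag{4}$$
Since $\mathcal TG$ is concave, the constraint $G\le\mathcal TG$ need only be checked at the corners of $G$.

**Corner measures.** Encode $G$ by the measure $\kappa=-\frac\gamma2G''$, which has mass $\kappa_a=\gamma(z_{a+1}-z_a)/2$ at $p_a$. Every finitely supported positive measure on $(0,1)$ arises in this way, with
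$$G_\kappa(p)=\frac2\gamma\int(\min\{p,q\}-pq)\,\kappa(dq).$$
Define
$$\phi_\kappa(p,d)=\int_0^d\big[1-\kappa((p-v,p+v))\big]\,dv.$$
Then
$$d+\frac\gamma2\big(G_\kappa(p+d)+G_\kappa(p-d)\big)=\gamma G_\kappa(p)+\phi_\kappa(p,d). \tag{5}$$

Given a positive function $\sigma$ on $(0,1)$, call $\kappa$ *$\sigma$-admissible* if $\max_{0\le d\le\bar p}\phi_\kappa(p,d)\ge\sigma(p)$ at every atom $p$. Reducing or deleting masses preserves admissibility for a fixed $\sigma$. Call $\kappa$ *feasible* if it is admissible for $\sigma=(1-\gamma)G_\kappa$, and *tight* if equality then holds at every atom.

Let $V_n$ be the largest value of $\max G_\kappa$ over feasible $\kappa$ with at most $n$ atoms. Theorem 1 becomes
$$F(M,\tau)=2(1-\gamma)V_{M-1}.$$

For an atom $p$ of an admissible $\kappa$, let its *step* $d_p$ be the smallest maximizer of $\phi_\kappa(p,\cdot)$. Its *step interval* is $(p-d_p,p+d_p)$. The integrand defining $\phi_\kappa$ is at most $1$, and it is positive just before $d_p$. Therefore
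$$d_p\ge\sigma(p),\qquad\kappa((p-d_p,p+d_p))<1. \tag{6}$$
In particular, all masses are less than $1$. A feasible measure with at most $n$ atoms thus has $|G'|\le2n/\gamma$ and $G\le n/(2\gamma)$.

**Tightening.** Fix a finite grid containing $0$ and $1$. Consider functions that vanish at $0$ and $1$ and are linear between grid points. Applying $\mathcal T$ at the grid points and interpolating is a monotone $\gamma$-contraction on these functions, and it preserves concavity. Its fixed point $\widehat G$ is therefore a tight feasible profile with corners in the grid. Moreover, every such function $H$ with $H\le\mathcal TH$ on the grid satisfies $H\le\widehat G$.

**Standing notation.** Assume that $M\ge2$ and $\xi:=2M/\tau\le1/500$. This holds under either hypothesis of Theorem 2, for large $\tau_0$. For $1\le n<M$, fix a measure $\kappa$ attaining $V_n$. Put $G=G_\kappa$ and $\sigma=(1-\gamma)G$, and let $p_*$ maximize $G$. From now on, "admissible" refers to this $\sigma$. We have
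$$\sigma\text{ is }\xi\text{-Lipschitz},\qquad\sigma(p)\le\xi\bar p,\qquad\bar p_*\ge\gamma V_n/(2n). \tag{7}$$

To an admissible measure $\tilde\kappa$ we attach a martingale $Q_t$ on the grid formed by its atoms together with $0$ and $1$. *Rounding* means moving to one of the two adjacent grid points without changing the mean. Let $Q_0$ be the rounding of $p_*$. Let $Q_{t+1}$ be the rounding of $Q_t\pm d_{Q_t}$ with a fair sign, where the steps are those of $\tilde\kappa$ and $d_0=d_1=0$. Let $J$ be independent, with $\Pr(J=t)=(1-\gamma)\gamma^t$. Define
$$U=\mathbb E\sum_{t\ge0}\gamma^td_{Q_t},\qquad \mathcal L(q)=\mathbb E|Q_J-q|-|p_*-q|.$$
For $q\le p_*$ we have $\mathcal L(q)=2\,\mathbb E(q-Q_J)_+$, and the symmetric formula holds for $q\ge p_*$. So $\mathcal L$ is $2$-Lipschitz, is largest at $p_*$, and satisfies $0\le\mathcal L(q)\le2q(1-q)$. For every function $f$,
$$\mathbb Ef(Q_J)-\mathbb Ef(Q_0)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E[f(Q_{t+1})-f(Q_t)]. \tag{8}$$

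**Lemma 1 (Comparison).** *If $\tilde\kappa$ is admissible and has $n'$ atoms, then*
$$\gamma V_n+\int\mathcal L\,d(\tilde\kappa-\kappa)\ \le\ \gamma U\ \le\ \min\Big\{\gamma V_{n'},\ \sum_{q\in\operatorname{supp}\tilde\kappa}\mathcal L(q)\Big\}.$$

*Proof.* Let $H=G_{\tilde\kappa}$. Rounding preserves the mean of $H$. By (5), at every grid point $q$,
$$d_q+\gamma\,\mathbb E[H(Q_{t+1})\mid Q_t=q]\ge H(q)-(1-\gamma)(H-G)(q).$$
Summing with weights $\gamma^t$ gives
$$U\ge G(p_*)+(H-G)(p_*)-\mathbb E(H-G)(Q_J).$$
Up to an affine function, $H-G$ equals $-\gamma^{-1}\int|\cdot-q|\,(\tilde\kappa-\kappa)(dq)$. Since $\mathbb EQ_J=p_*$, the first inequality follows.

As a function of the starting point, $U$ is linear between grid points and satisfies $U\le\mathcal TU$ on the grid. Tightening gives $U\le V_{n'}$.

Finally, apply (8) with $f=|\cdot-q|$ for an atom $q$. Every conditional increment is nonnegative, and it is at least $d_q$ when $Q_t=q$. Hence $\mathcal L(q)\ge\gamma\sum_t\gamma^t\Pr(Q_t=q)\,d_q$. Sum over $q$. ∎

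**Lemma 2 (A first lower bound).** *If $1\le n\le\sqrt\tau/2$, then $\gamma V_n\ge\frac n2(1-2n/\sqrt\tau)$.*

*Proof.* Let $h=\tau^{-1/2}$. Place $n$ atoms of mass $1-nh/2$ symmetrically about $1/2$, with spacing $h$. At each atom $p$ we have $h\le\bar p$ and $\phi(p,h)=n/(2\tau)$. The profile is at most $n/(2\gamma)$, so the measure is feasible. Its profile at $1/2$ is at least $n(1-nh/2)(1-nh)/(2\gamma)$. ∎

Call a point $q\in(0,1)$ *free* for a measure if no atom lies at distance less than $40\sigma(q)$ from $q$.

**Lemma 3 (Insertion).** *Let $\kappa'$ be admissible, and let $q$ be free for $\kappa'$. There is an admissible $\tilde\kappa$ with one more atom such that, for every nonnegative $2$-Lipschitz function $f$,*
$$\int f\,d(\tilde\kappa-\kappa')\ge0.9f(q)-4\xi.$$

*Proof.* For each atom $p$ whose step interval contains $q$, put
$$r_p=|p-q|,\qquad I_p=(p-r_p,p+r_p),\qquad t_p=\sigma(p)/r_p\le1/40+\xi.$$
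By (6), $\kappa'(I_p)<1$. The intervals $I_p$ on either side of $q$ are nested, so their union has mass less than $2$. At each $x$ in this union, multiply the mass by $1-\max\{t_p:x\in I_p\}$. Then add an atom of mass $39/40$ at $q$.

The new atom satisfies its constraint with $d=40\sigma(q)\le\bar q$. Each atom $p$ considered above satisfies its constraint with $d=r_p$, because $\tilde\kappa(I_p)\le1-t_p$. Every other atom can use its old step. So $\tilde\kappa$ is admissible.

For $x\in I_p$,
$$t_pf(x)\le t_p\big(f(q)+4r_p\big)\le(1/40+\xi)f(q)+2\xi.$$
The integral is therefore at least $(37/40-2\xi)f(q)-4\xi$. ∎

**Lemma 4 (The weight $\mathcal L$ is not too small).** *There is an absolute constant $B\ge1$ with the following property. Fix $\varepsilon>0$, let $\tau$ be sufficiently large, and suppose that $\sqrt\tau/100\le n\le\sqrt{\tau\ln\tau}$. Then for every admissible $\tilde\kappa$,*
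$$\bar q\ge\tau^{-\varepsilon}/2\quad\Longrightarrow\quad\mathcal L(q)\ge\tau^{-B\varepsilon}.$$

*Proof.* Lemma 2 and monotonicity in $n$ give $V_n\ge\sqrt\tau/300$. Concavity gives $G(x)\ge V_n\bar x$. By (6), every step satisfies $d_x\ge x(1-x)/(400\sqrt\tau)$. By (7), $\bar p_*=\Omega(1/\sqrt{\ln\tau})$.

By reflection, assume that $q\le p_*$. Put $r=q/2$, $\beta=1600$, and $\psi(x)=(1-x)^{\beta+1}(x+r)^{-\beta}$. Its second derivative
$$\psi''(x)=\beta(\beta+1)(1+r)^2(1-x)^{\beta-1}(x+r)^{-\beta-2}$$
is nonnegative and decreasing. So the conditional increment of $\psi(Q_t)$ at a grid point $x$ is at least $d_x^2\psi''(x)/4$. For $x\ge r$, this is at least $\psi(x)/\tau$. By (8),
$$\mathbb E\psi(Q_J)-\psi(p_*)\ge\mathbb E[\psi(Q_J);Q_J\ge r].$$
Since $\psi\le r^{-\beta}$, it follows that $\Pr(Q_J<r)\ge r^\beta\psi(p_*)$. Hence
$$\mathcal L(q)\ge2r\Pr(Q_J<r)\ge(\bar q\,\bar p_*/4)^{\beta+1}.$$
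Take $B=\beta+2$. ∎

We now fix the parameters
$$\alpha=\frac1{3(B+17)},\qquad\lambda=\tau^{-\alpha},\qquad\varepsilon_0=\frac\alpha{2B},\qquad c_0=\sqrt{\varepsilon_0/480}.$$

**Lemma 5 (The value of one more state).** *Let $0\le n<M$.*

1. *If $n\le\sqrt\tau/100$, then $\gamma(V_{n+1}-V_n)\ge1/3$.*
2. *If $\tau$ is sufficiently large and $M\le c_0\sqrt{\tau\ln\tau}$, then $\gamma(V_{n+1}-V_n)\ge\lambda$.*

*Proof.* For part 1, the case $n=0$ follows from Lemma 2. Let $n\ge1$. Then $\gamma V_n\ge0.49n$, $\bar p_*\ge1/5$, and $\sigma\le n/(2\tau)$. The interval $(p_*-0.01,p_*+0.01)$ contains an open interval of length $1/(100n)$ with no atoms. Its midpoint $q$ is free, because $1/(200n)\ge20n/\tau$.

Insert $q$ by Lemma 3 and put $x=\mathcal L(q)$, so that $\max\mathcal L\le x+0.02$. Lemma 1 gives
$$0.49n+0.9x-4\xi\le\gamma U\le x+n(x+0.02).$$
Hence $x\ge0.42$. By Lemma 1 again, $\gamma(V_{n+1}-V_n)\ge0.9x-4\xi\ge1/3$.

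For part 2, we may assume that $n>\sqrt\tau/100$. Consider the points $q_i=\frac12(1-120\xi)^i$, $i\ge0$, that are at least $\tau^{-\varepsilon_0}/2$. There are at least $\varepsilon_0\ln\tau/(240\xi)\ge M$ of them. The intervals $((1-40\xi)q_i,(1+40\xi)q_i)$ are disjoint, so one contains no atom. Its center is free by (7). Lemmas 1, 3 and 4 give
$$\gamma(V_{n+1}-V_n)\ge0.9\,\tau^{-\alpha/2}-4\xi\ge\lambda. \qquad ∎$$

The last lemma bounds the length needed to support given masses. Define
$$g(x)=\begin{cases}4x,&0\le x\le1/2,\\ 1/(1-x),&1/2\le x<1.\end{cases}$$
This function is convex and continuously differentiable. It satisfies $g(x)\ge4x$, and $g''\ge16$ on $(1/2,1)$.

**Lemma 6 (Covering).** *Put $y_b=\gamma z_b$. For any consecutive atoms $p_i,\dots,p_j$ of $\kappa$,*
$$\sum_{a=i}^j\sigma(p_a)\,g(\kappa_a)\le\sum_b\omega_b\int_{y_i}^{y_{j+1}}\Lambda(y-y_b)\,dy.$$

*Proof.* Let $y(x)=y_b$ on the cell $(p_{b-1},p_b)$. Fix $y\in[y_a,y_{a+1}]$, an interval of length $2\kappa_a$. For almost every $v\in(0,d_{p_a})$,
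$$2\big[1-\kappa((p_a-v,p_a+v))\big]=2-y(p_a+v)+y(p_a-v)\le\Lambda\big(y-y(p_a+v)\big)+\Lambda\big(y-y(p_a-v)\big).$$
Integrating in $v$ gives
$$2\sigma(p_a)\le\sum_b\omega_b\Lambda(y-y_b). \tag{9}$$
It suffices to prove the lemma for $i=j=a$. If $\kappa_a\le1/2$, integrate (9) over $[y_a,y_{a+1}]$. If $\kappa_a>1/2$, evaluate (9) at the midpoint and divide by $2(1-\kappa_a)$. A point $y_b$ at distance $t\ge0$ from the interval then has coefficient
$$\frac{(1-\kappa_a-t)_+}{2(1-\kappa_a)}\le\big(\tfrac12-t\big)_+\le\tfrac12(1-t)_+^2=\int_{y_a}^{y_{a+1}}\Lambda(y-y_b)\,dy. \qquad ∎$$

### A.3 Proof of Theorem 2

Let $n=M-1$. The main step is the following statement.

**Proposition 1 (No small corners).** *Under either hypothesis of Theorem 2, every tight measure $\kappa$ attaining $V_n$ has exactly $n$ atoms, each of mass greater than $1/2$.*

*Proof.* Lemma 5 gives $V_n>V_{n-1}$, so there are exactly $n$ atoms. Let $p^\circ$ be one of them, with mass $\kappa^\circ$. Deleting it and applying Lemma 1 yields
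$$\gamma(V_n-V_{n-1})\le\kappa^\circ\mathcal L(p^\circ)\le\min\{\kappa^\circ/2,\ 2\bar p^\circ\}. \tag{10}$$
If $n\le\sqrt\tau/100$, Lemma 5 gives $\kappa^\circ\ge2/3$. This covers the case $\tau\ge10^4M^2$.

Now let $n>\sqrt\tau/100$ with $\tau$ large, and suppose for a contradiction that $\kappa^\circ\le1/2$. By (10), $\bar p^\circ\ge\lambda/2$. By Lemma 4, every admissible measure therefore has
$$\lambda^B\le\mathcal L(p^\circ)\le1. \tag{11}$$
Put
$$R=\lambda^{-7},\qquad\sigma^\circ=\sigma(p^\circ),\qquad W=[p^\circ-2R\sigma^\circ,\ p^\circ+2R\sigma^\circ].$$
The choice of $\alpha$ ensures that $\xi R^2=o(\lambda^{B+3})$. By (7), $\sigma=\sigma^\circ(1+O(\xi R))$ on $W$. Also, $W$ lies at distance at least $\bar p^\circ/2\ge\sigma^\circ/(2\xi)$ from $0$ and $1$, so all steps used below satisfy $d\le\bar p$.

**Step 1: a local exchange inequality.** Suppose that $\tilde\kappa$ is admissible, agrees with $\kappa$ outside $W$, and has $n-k$ atoms for some $k\ge0$. By (6), each of the two measures gives mass at most $1$ to any subinterval of $W$ of length $\sigma^\circ/2$. So each has mass $O(R)$ on $W$. Lemmas 1 and 5 and the Lipschitz bound on $\mathcal L$ give
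$$-k\lambda\ge\int\mathcal L\,d(\tilde\kappa-\kappa)\ge\mathcal L(p^\circ)\big(\tilde\kappa(W)-\kappa(W)\big)-O(\xi R^2).$$
By (11),
$$\tilde\kappa(W)-\kappa(W)\le-k\lambda+\lambda^3. \tag{12}$$

**Step 2: there are no wide gaps in $W$.** Suppose that some $q\in W$ is free. Delete $p^\circ$ and insert $q$ by Lemma 3. The number of atoms is unchanged, so Lemma 1 gives
$$0\ge0.9\mathcal L(q)-4\xi-\tfrac12\mathcal L(p^\circ)\ge0.4\lambda^B-O(\xi R)>0,$$
which is impossible.

For the rest of the proof, measure all lengths, and $\sigma$, in units of $\sigma^\circ$. Write $\sigma_+=\max_W\sigma=1+O(\xi R)$. Every point of $W$ lies within distance $41$ of an atom. At an atom $p$, tightness gives $\phi_\kappa(p,4\sigma(p))\le\sigma(p)$, so the open interval of radius $4\sigma(p)$ about $p$ has mass at least $3/4$. Consequently,
$$\text{every open subinterval of }W\text{ of length }100\text{ has mass at least }3/4. \tag{13}$$
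By (6), no step interval contains a subinterval of $W$ of length $200$.

**Step 3: most masses are close to a value above $1/2$.** Let $I=[p^\circ-R,p^\circ+R]$ and $T=2R$. Suppose that $I$ contains $N$ atoms, of total mass $K$. By (13), $N\ge T/200$.

Apply Lemma 6 to these atoms. Each integral on its right side is at most $1$. It vanishes when atoms of total mass at least $1/2$ separate the corresponding cell from the block. So (13) gives
$$4K\le\sum_{p_a\in I}g(\kappa_a)\le T+O(1). \tag{14}$$

Take an integer $N'$ with $T/200\le N'\le\min\{N,T/2\}$, and let $d=T/N'\in[2,200]$. Delete all atoms in $I$. In their place put $N'-201$ atoms, centered in $I$, with spacing $d$ and masses $1-\sigma_+/d$. They lie more than $200$ from the ends of $I$. Each satisfies its constraint with step $d$, and none lies in the step interval of a remaining old atom. Thus (12) gives
$$N'(1-N'/T)-O(1)\le K-(N-N')\lambda. \tag{15}$$

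First choose $N'=\lfloor T(1-\lambda)/2\rfloor$. If $N'\le N$, then (14) and (15) give $(N-N')\lambda\le T\lambda^2/4+O(1)$. Hence $N\le T(1/2-\lambda/5)$. This conclusion is immediate if $N<N'$. In both cases,
$$x_*:=1-N/T\in\big[\tfrac12+\tfrac\lambda5,\ 1-\tfrac1{200}\big],\qquad g(x_*)=T/N.$$
Next choose $N'=N$ in (15), which gives $K\ge Nx_*-O(1)$.

Let $D(x,z)=g(x)-g(z)-g'(z)(x-z)\ge0$. The last bound and (14) imply $\sum_{p_a\in I}D(\kappa_a,x_*)=O(1)$. For $z\ge1/2+\lambda/6$, the bound on $g''$ gives
$$D(x,z)\ge8\min\{|x-z|,\lambda/6\}^2\ge\tfrac29\lambda^2(x-z)^2. \tag{16}$$
Therefore
$$\sum_{p_a\in I}(\kappa_a-x_*)^2=O(\lambda^{-2}). \tag{17}$$

**Step 4: respacing gives a strict gain.** Put $\delta=\lambda^{-1}R^{-1/2}=\lambda^{5/2}$. Each outer quarter of $I$ contains $\Omega(R)$ atoms. By (17), each contains three consecutive atoms with masses $x_*+O(\delta)$, and these masses exceed $1/2$.

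At the middle atom $p_a$ of such a triple, $\phi_\kappa(p_a,\cdot)$ increases until it reaches the nearer neighbor and decreases afterwards. Tightness gives
$$\min\{\omega_a,\omega_{a+1}\}=\frac{\sigma(p_a)}{1-\kappa_a}=g(x_*)+O(\delta).$$
Cut at the shorter of the two cells in each triple. This produces a block $p_i,\dots,p_j$ of $\nu=\Theta(R)$ atoms in $I$, containing $p^\circ$, with
$$\kappa_{i-1},\kappa_i,\kappa_j,\kappa_{j+1}>\tfrac12,\qquad\omega_i,\ \omega_{j+1}=g(x_*)+O(\delta).$$
Let $x$ be the mean mass in the block and put $h=g(x)$. By (17) and Cauchy–Schwarz, $x=x_*+O(\delta)$. Thus $x\ge1/2+\lambda/6$ and $h=g(x_*)+O(\delta)=O(1)$. Since $\kappa^\circ\le1/2$, (16) gives
$$\sum_{a=i}^jg(\kappa_a)=\nu h+\sum_{a=i}^jD(\kappa_a,x)\ge\nu h+\tfrac29\lambda^2.$$

In Lemma 6, the two boundary cells have weight at most $1/2$. All cells beyond them have weight zero, because $\kappa_{i-1},\kappa_{j+1}>1/2$. Hence the same sum is at most $p_j-p_i+h+O(\delta)$, and so
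$$p_j-p_i\ge(\nu-1)h',\qquad\text{where }h'=h+\frac{\lambda^2}{5(\nu-1)}.$$

Respace the block evenly between $p_i$ and $p_j$. Give each interior atom mass $1-\sigma_+/h'$. Give the two end atoms mass $1-\sigma_+/h''$, where $h''=\min\{h',\omega_i,\omega_{j+1}\}=h+O(\delta)$. These atoms satisfy their constraints with steps $h'$ and $h''$ respectively.

No step interval of an outside atom meets $[p_i,p_j]$. Otherwise it would contain both $p_{i-1},p_i$ or both $p_j,p_{j+1}$, contrary to (6). So the new measure is admissible and has $n$ atoms. The old block had mass $\nu(1-1/h)$, so the total mass has increased by at least
$$(\nu-2)\Big(\frac1h-\frac1{h'}\Big)-O(\delta)-O(\xi R^2)=\Omega(\lambda^2).$$
This contradicts (12) with $k=0$. ∎

**Every optimal profile is tight.** Let $G$ attain $V_n$, and let $\widehat G\ge G$ be its tightening on the grid of its corners. Then $\widehat G$ also attains $V_n$. By Proposition 1, there are exactly $n$ interior grid points, and each is a corner of $\widehat G$ with mass in $(1/2,1)$. It follows from (5) that the maximum defining $\mathcal T\widehat G(p_a)$ has the unique maximizer
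$$d_a^*=\min\{\omega_a,\omega_{a+1}\}. \tag{18}$$
Indeed, the objective increases strictly up to $d_a^*$. Beyond that point, either it decreases strictly or $d$ exceeds $\bar p_a$.

The two profiles agree at a grid point maximizing $G$. Suppose that they agree at an interior grid point $p_a$. Then equality holds throughout
$$G(p_a)\le\mathcal TG(p_a)\le\mathcal T\widehat G(p_a)=\widehat G(p_a).$$
A maximizer for $\mathcal TG(p_a)$ must therefore equal $d_a^*$, and $G=\widehat G$ at $p_a\pm d_a^*$. By linearity on the adjacent cells, the profiles agree at $p_{a-1}$ and $p_{a+1}$. Hence $G=\widehat G$.

**Recovering the transitions.** Take any optimal synapse. The profile of $Z_0$ attains $V_n$, so it is tight and $Z_0$ takes $M$ distinct values. Thus there are exactly $M$ states. Number them in increasing order of $Z_0$. By Appendix A.1, the weights have threshold form.

Fix $a<M$, and write $\Pr(S_1\le a\mid X_1=\mp1)=p_a\pm d$. By (3),
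$$G(p_a)=-\mathbb E[\gamma Z_0+X_1;\ S_1\le a]\le d+\frac\gamma2\big(G(p_a+d)+G(p_a-d)\big)\le G(p_a).$$
The last inequality is strict if $d<0$, so $d=d_a^*$ by (18). Equality in the first inequality means that, for each input, the event $\{S_1\le a\}$ draws its probability from the lowest states of $S_0$.

Since $d_a^*\le\min\{\omega_a,\omega_{a+1}\}$, only two transitions cross the cut between $a$ and $a+1$:
$$P^+(a,a+1)=\frac{d_a^*}{\omega_a},\qquad P^-(a+1,a)=\frac{d_a^*}{\omega_{a+1}}.$$
This holds for every cut, so the synapse is the one in Definition 1. ∎

### A.4 Proof of Theorem 3

Write $s=1/\tau$.

**Upper bound.** Take any synapse, and put $Z=Z_0$, $Z'=Z_1$, $X=X_1$, $\zeta=\gamma Z$ and $A=\zeta+X$. Then $\mathrm{Mem}_\tau\le s\,\mathbb E|\zeta|$. Let $H$ be an even function with
$$H'(y)=\tau\big(1-e^{y^2/\tau}\operatorname{erfc}(y/\sqrt\tau)\big)\qquad(y\ge0).$$
Differentiation, together with $e^{x^2}\operatorname{erfc}x=\frac2{\sqrt\pi}\int_0^\infty e^{-u^2-2xu}\,du$, gives
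$$\tfrac12H''(y)-syH'(y)=\sqrt{\tau/\pi}-|y|,\qquad H''(y)=4\sqrt{\tau/\pi}\int_0^\infty u\,e^{-u^2-2u|y|/\sqrt\tau}\,du. \tag{19}$$
In particular, $H$ is convex. Away from $0$, the second derivative of $H''$ is at most $8/\sqrt{\pi\tau}$, and at $0$ the slope of $H''$ jumps downward. Thus $H''(y)-4y^2/\sqrt{\pi\tau}$ is concave. Since $\int u^2\Lambda(u)\,du=1/6$,
$$\mathbb EH(y+X)-H(y)=\tfrac12\int\Lambda(u)H''(y+u)\,du\le\tfrac12H''(y)+\frac1{3\sqrt{\pi\tau}}.$$

Define
$$\Gamma=\mathbb E\big[H(A)-H(Z')-H'(Z')(A-Z')\big]\ge0.$$
By (3) and stationarity, $\Gamma=\mathbb EH(\zeta+X)-\mathbb EH((1+s)\zeta)$. Convexity gives $H((1+s)\zeta)\ge H(\zeta)+s\zeta H'(\zeta)$. Combining these facts with (19), we obtain
$$\tau\,\mathrm{Mem}_\tau\le\mathbb E|\zeta|\le\sqrt{\tau/\pi}+\frac1{3\sqrt{\pi\tau}}-\Gamma. \tag{20}$$
Dropping $\Gamma$ proves the upper bound.

**Lemma 7 (A lattice construction).** *There is an absolute constant $C$ with the following property. Fix an integer $r\ge1$, let $\tau$ be sufficiently large in terms of $r$, and let $L$ be an integer with $\sqrt\tau\le L\le2\sqrt{\tau\ln\tau}$. Then*
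$$F(2rL+1,\tau)\ge\frac1{\sqrt{\pi\tau}}\Big(1-\frac C{r\sqrt\tau}-Ce^{-L^2/\tau}\Big).$$

*Proof.* Put $\eta=\sqrt s/r$ and
$$\rho(x)=\exp\big(-s(1+20\eta)x^2-20s^2|x|^3/r\big).$$
Let $\mu_0$ give mass $\rho(x)/r$ to each $x\in\mathbb Z/r$. Form $\mu$ by replacing its part on $[L,\infty)$ with one atom at $L$ having the same first moment, and doing the same on the negative side. Then $\mu$ has $2rL+1$ atoms. Let $\zeta$ have law proportional to $\mu$.

We claim that $(1+s)\zeta\preceq\zeta+X$. Both sides are symmetric, so it suffices to compare $\mathbb E(\cdot-y)_+$ for $y\ge0$. We have
$$\mathbb E(\zeta+X-y)_+-\mathbb E(\zeta-y)_+=\tfrac12\mathbb E\Lambda(\zeta-y),$$
$$((1+s)\zeta-y)_+-(\zeta-y)_+\le s\zeta\,\mathbf 1\{\zeta>y/(1+s)\}.$$
It is therefore enough to prove
$$\int\Lambda(x-y)\,\mu(dx)\ge2s\int_{x>y/(1+s)}x\,\mu(dx). \tag{21}$$
For large $\tau$, we have $s\le\eta$ and $3sL<1/r$. If $y\ge(1+s)L$, the right side of (21) vanishes. If $L<y<(1+s)L$, only the atom at $L$ contributes to it, and (21) follows from $1-sL\ge2sL$.

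Now let $0\le y\le L$. Replacing $\mu$ by $\mu_0$ preserves the right side and can only decrease the left side. The weights $\Lambda(x-y)/r$ on $\mathbb Z/r$ form a probability law with mean $y$. Also, $(\ln\rho)''\ge-3s$ on $[-L-1,L+1]$ for large $\tau$. By Jensen's inequality, the left side is at least $\rho(y)e^{-2s}$.

For the right side, put $z=(y-2/r)_+$ and $\theta=\eta+sz/r$. Comparing each term with the integral over the preceding interval of length $1/r$ gives the upper bound
$$2s\int_z^\infty(u+1/r)\rho(u)\,du\le\rho(z)\Big(\frac1{1+20\theta}+2\eta\Big).$$
Here we used $-\rho'(u)\ge2s(1+20\theta)u\rho(u)$ for $u\ge z$, and $\rho(z+u)\le\rho(z)e^{-su^2}$ for $u\ge0$.

Since $|(\ln\rho)'|\le3sy$ on $[0,y]$, we have $\rho(z)\le\rho(y)e^{6sz/r+12s}$. So the ratio of the right side of (21) to the left side is at most
$$e^{14\theta}\Big(\frac1{1+20\theta}+2\theta\Big)=1-4\theta+O(\theta^2)\le1.$$
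This proves the claim. Theorem 1, applied to $Z=(1+s)\zeta$, gives $F(2rL+1,\tau)\ge s\,\mathbb E|\zeta|$.

It remains to estimate $\mathbb E|\zeta|$. We have
$$e^{-su^2}\big(1-20\eta su^2-20s^2|u|^3/r\big)\le\rho(u)\le e^{-su^2}.$$
Hence
$$\int|x|\,d\mu\ge2\int_0^\infty(u-1/r)\rho(u)\,du\ge\tau(1-O(\eta)).$$
By the bound on the right side of (21) at $y=L$, each end atom has mass at most $\rho(L)/(2sL)$. So the total mass of $\mu$ is at most $\sqrt{\pi\tau}+1/r+\sqrt\tau\,e^{-L^2/\tau}$. Dividing proves the lemma. ∎

**Lower bound.** For $M\ge3\sqrt\tau$, apply Lemma 7 with $r=1$ and
$$L=\min\big\{\lfloor(M-1)/2\rfloor,\ \lceil\sqrt{\tau\ln\tau}\rceil\big\}.$$
Then $e^{-L^2/\tau}\le e^{-M^2/(5\tau)}+1/\tau$. For $M<3\sqrt\tau$, the stated lower bound is negative once $C$ is large enough. ∎

**Remark 1.** The ordinary saturating counter is the Metropolis synapse with uniform $\omega$. For it, the numbers $G_a=-\mathbb E[Y_0;S_0\le a]$ satisfy
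$$G_a=\frac1M+\frac\gamma2(G_{a-1}+G_{a+1}),\qquad G_0=G_M=0.$$
Let $\cosh b=1/\gamma$ with $b>0$, so that $b\le\sqrt{2/\tau}$. The solution is concave in $a$, and it gives
$$\mathrm{Mem}_\tau\le\frac2M\Big(1-\operatorname{sech}\frac{bM}2\Big)\le\sqrt{\frac2\tau}\,\max_{x>0}\frac{1-\operatorname{sech}x}x\approx\frac{0.542}{\sqrt\tau}.$$
The first inequality is an equality for even $M$ with the threshold in the middle.

### A.5 Proof of Theorem 4

Take a reversible synapse and keep the notation of the upper bound in Appendix A.4. By (20), part 1 follows once we show that $\Gamma=\Omega(1)$. Define the event
$$\mathcal B=\{|Z|\le8\sqrt\tau,\ |A-Z'|\ge1/4\}.$$
The integrand in $\Gamma$ is the integral of $|A-y|H''(y)$ over the interval between $A$ and $Z'$. By (19), $H''=\Omega(\sqrt\tau)$ on $[-9\sqrt\tau,9\sqrt\tau]$. Keeping only the part of that interval within $1/4$ of $A$ gives
$$\Gamma\ge\Omega(\sqrt\tau)\Pr(\mathcal B). \tag{22}$$
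If $|Z|\le8\sqrt\tau$ and $\mathcal B$ fails, then $|Z'-Z-X|\le1/2$ for large $\tau$. In that case $\operatorname{sgn}(Z'-Z)=X$ and $1/2\le|Z'-Z|\le3/2$.

Let $\psi$ be the odd continuous function with slope $\tau^{-1/2}$ on $[0,4\sqrt\tau]$, slope $-\tau^{-1/2}$ on $[4\sqrt\tau,8\sqrt\tau]$, and value zero beyond. Thus $|\psi|\le4$. Put
$$\Delta=\big(\psi(Z')-\psi(Z)\big)\operatorname{sgn}(Z'-Z).$$
Reversibility makes the pair $(Z,Z')$ exchangeable. Since $X$ is centered and independent of $Z$,
$$\mathbb E\Delta=-2\,\mathbb E\big[\psi(Z)\big(\operatorname{sgn}(Z'-Z)-X\big)\big]\le16\Pr(\mathcal B). \tag{23}$$

For a lower bound on $\mathbb E\Delta$, note that $\mathbb EZ^2\le\mathbb EY_0^2=(1-\gamma^2)^{-1}\le\tau$ for $\tau\ge2$. Hence $\Pr(|Z|>3\sqrt\tau)\le1/9$. There are three cases.

- If $|Z'-Z|\le3/2$ and $|Z|\le3\sqrt\tau$, then $\Delta\ge0$. Whenever $|Z|\le3\sqrt\tau$ and $\mathcal B$ fails, we are in this case and $\Delta\ge1/(2\sqrt\tau)$.
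- If $|Z'-Z|\le3/2$ and $|Z|>3\sqrt\tau$, then $\Delta\ge-3/(2\sqrt\tau)$.
- If $|Z'-Z|>3/2$, then $|\Delta|\le8$, and $\Delta=0$ unless $\min\{|Z|,|Z'|\}\le8\sqrt\tau$. By exchangeability, this case occurs with $\Delta\ne0$ with probability at most $2\Pr(\mathcal B)$.

Adding the three contributions,
$$\mathbb E\Delta\ge\Big(\frac49-\frac16\Big)\frac1{\sqrt\tau}-17\Pr(\mathcal B).$$
With (23), this gives $\Pr(\mathcal B)\ge1/(120\sqrt\tau)$. So $\Gamma=\Omega(1)$ by (22), which proves part 1 for some absolute $c_1>0$.

For part 2, apply Lemma 7 with $L=\lceil\sqrt{\tau\ln\tau}\rceil$ and a fixed integer $r\ge4C/c_1$. For large $\tau$,
$$F(2rL+1,\tau)\ge\frac1{\sqrt{\pi\tau}}-\frac{c_1}{4\tau}-C\tau^{-3/2}\ge\frac1{\sqrt{\pi\tau}}-\frac{c_1}{2\tau}.$$
Take $C_1=3r$. ∎
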